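# On the Limits of Trading Precision for Communication Steps: Rounds and Bits in Decentralized Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized methods can spend a communication budget on a few precise messages or on many coarse ones. We determine how much this choice can gain for smooth nonconvex objectives on $\mathbb R^d$ that satisfy the Polyak–Łojasiewicz condition with condition number $\kappa$. On every sparse $n$-node network whose links carry $B$ bits per round, the optimal number of rounds for relative accuracy $\epsilon$ is $\tilde\Theta((D+d/B)\,\kappa\log(1/\epsilon))$. On every connected network, the optimal total number of bits is $\tilde\Theta(d\,\Gamma\,\kappa\log(1/\epsilon))$. Here $D$ and $\Gamma$ are explicit metric parameters of the graph, and only logarithms of $n$ and $d$ are hidden. One algorithm attains both bounds. The lower bounds hold for all randomized protocols, with no restriction on compression or local computation, once $\kappa\gtrsim\sqrt n$ and $d\gtrsim\log^3(n\kappa/\epsilon)$. Thus messages can be shortened to $d/D$ bits at essentially no cost in rounds, and no further. In total bits, a two-dimensional torus is as good as a complete graph, while a ring is worse by a factor of $\sqrt n$. Analogous bounds hold for finding stationary points.

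## 1 Introduction

Let $n\ge2$ nodes be linked by a connected graph $G$. Node $i$ holds a smooth, possibly nonconvex function $f_i$, and the nodes must solve
$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big].\tag{1}$$

When $d$ is large, messages have to be compressed. Hashemi, Acharya, Das, Vikalo, Sanghavi and Dhillon [1] studied (1) under the Polyak–Łojasiewicz (PL) condition. They asked how a fixed budget should be divided between the number of communication steps and their precision, and found that their method does better with many coarse steps. They left the effect of latency open.

Such a comparison between parameter settings of one method leaves two questions unanswered. On a given network, how many rounds are needed at a given precision? And how many bits are needed, however they are spent?

### 1.1 Contribution

A *$(k,s,r)$-family* consists of $k\ge2$ sets of $s$ nodes each, with pairwise graph distances at least $r$, where $r\geq1$ is an integer. Define
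$$D:=\max_{(2,s,r)\text{-families}}\frac{rs}{n},\qquad \Gamma:=\max_{(k,s,r)\text{-families}}\frac{r\,k^{3/2}s}{n}.$$
The parameter $D$ is a diameter that discounts small remote sets. Write $\overline{\deg}$ for the average degree. Our results are as follows.

1. Every protocol needs $\Omega\big((D+d/(B\,\overline{\deg}))\,\kappa\log(1/\epsilon)\big)$ rounds. The second term is present even on expanders, whose balanced cuts have $\Omega(n)$ links (Theorem 1).

2. Every protocol needs $\Omega(d\,\Gamma\kappa\log(1/\epsilon))$ bits, however many rounds it uses (Theorem 1).

3. One first-order method uses $\tilde O((D+d/B)\kappa\log(1/\epsilon))$ rounds and $\tilde O(d\,\Gamma\kappa\log(1/\epsilon))$ bits (Theorem 2). Up to logarithms, it is optimal in bits on every graph, and optimal in rounds on every graph of polylogarithmic average degree.

## 2 Significance and Related Work

### 2.1 Compressed Methods and Restricted Lower Bounds

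Compressed gossip with error feedback [2] underlies the method of [1]. Later methods converge linearly under the PL condition [3]. Their rates are stated in terms of the spectral gap $\delta$ and the contraction parameter $\omega$ of the compressor.

Bai, Liu and Luo [4], building on [5, 6], proved that linear-span methods need $\Omega(\kappa\delta^{-1/2}\log(1/\epsilon))$ rounds on a path. Huang et al. [7] proved lower bounds for zero-respecting methods with worst-case compressors. Tyurin [8, 9] studied bandwidth limits in stochastic nonconvex optimization, including a term linear in $d$ that more workers do not remove. Our bounds concern exactly known, heterogeneous functions and allow any encoding.

### 2.2 Lower Bounds for Arbitrary Protocols

Tsitsiklis and Luo [10] initiated the study of bit complexity in optimization. The bounds of Alistarh and Korhonen [11] do not grow with $\kappa$, and they list this dependence as an open problem. Arjevani and Shamir [12] asked for multi-round lower bounds without structural assumptions. Those papers treat convex problems; we answer both questions for the PL class.

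| Result | Bound | Algorithms | Network |
|---|---|---|---|
| [4] | $\tilde\Theta(\kappa\delta^{-1/2}\log\frac1\epsilon)$ rounds | linear span, real messages | worst case for given $\delta$ |
| [11] | $\tilde\Omega(nd)$ bits | arbitrary | coordinator |
| **This work** | $\tilde\Theta((D+d/B)\kappa\log\frac1\epsilon)$ rounds | arbitrary | every sparse graph |
| **This work** | $\tilde\Theta(d\,\Gamma\kappa\log\frac1\epsilon)$ bits | arbitrary | every graph |

### 2.3 Ideas Taken from Earlier Work

Our communication game combines pointer chasing [13], asymmetric table lookup [14], and the use of set intersection to hide a local search path [15]. Peng, Tang and Jia [16] spread a weak signal over all components to obtain the factor $\sqrt n$ for oracle calls. Oracle lower bounds for stationary points are now known in fixed dimension [17, 18]. We need a different low-dimensional construction, because each of our parties sees its whole function.

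Bounding Fisher information by communication is due to Barnes, Han and Özgür [19]. Lemma 3 is in the spirit of [20]. Summing bounds over many cuts follows [21]. The algorithm uses normalized steps [22], nested variance reduction [23] and low-diameter decompositions [24].

## 3 Preliminaries and Background

The letters $C,c$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides a factor $\log(2d)\,\mathrm{polylog}(n)$. Norms are Euclidean.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (PL condition).** $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$. We set $\kappa=L/\mu$.

**Assumption 3 (Initialization).** $f(0)-f^*\le\Delta$, and $\|\nabla f_i(0)\|^2\le nL\Delta$ for all $i$.

**Assumption 4 (Communication).** The nodes know $G$ and the parameters, and share a random string. In each round, each link carries at most $B$ bits in each direction. A message is any measurable function of the sender's $f_i$, the shared string and the messages it has received. Its length, possibly zero, is determined by the round, the shared string and the earlier traffic on that link. After a fixed number of rounds, a designated node outputs $\hat x$.

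The rule on lengths is the usual convention that silence conveys nothing. A protocol is *$\epsilon$-accurate* if, on every instance, $f(\hat x)-f^*\le\epsilon\Delta$ with probability at least $0.9$.

We will use the following facts, the first of which holds for every family:
$$rk\le2n,\qquad \Gamma\ge\max\{\sqrt n,D\},\qquad D\ge\max\Big\{\frac13,\frac{\operatorname{diam}G}{6\sqrt n}\Big\}.\tag{2}$$
For the first, the neighborhoods of radius $\lceil r/2\rceil-1$ of the sets are disjoint, and each has at least $r/2$ nodes. For the second, take $n$ singletons. For the third, a bisection gives $D\ge1/3$, and the two ends of a longest geodesic give $D\ge(\operatorname{diam}G)^2/(9n)$. Take the geometric mean.

## 4 Compressed Decentralized Learning

The algorithm replaces gossip by approximate averaging over small random trees.

**Lemma 1.** There is a node $o$ such that for every $\tau\in(0,1]$ there are probabilities $\lambda_i$, each zero or a power of two in $[n^{-2},1]$, with the following properties. Let $\mathcal S$ contain each node $i$ independently with probability $\lambda_i$.

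(a) For any vectors $u_i$,
$$\mathbb E\Big\|\frac1n\sum_{i\in\mathcal S}\frac{u_i}{\lambda_i}-\frac1n\sum_{i=1}^nu_i\Big\|\le2\tau\max_i\|u_i\|.$$

(b) Some subtree of $G$ rooted at $o$ contains $\mathcal S$, has depth at most $\mathrm{polylog}(n)D/\tau$, and has expected size at most $\mathrm{polylog}(n)\Gamma/\tau$.

Node $o$ keeps the iterate and a precision $\zeta$. Let $\hat\nabla f_i(x)$ be $\nabla f_i(x)$ rounded to the lattice $(\zeta/\sqrt d)\mathbb Z^d$, and let $\hat\nabla f$ be the average of these vectors. A *full pass* computes $\hat\nabla f$ exactly over a breadth-first spanning tree. Let $I$ be the least power of two with $I\ge\sqrt n$.

> **Algorithm 1.** Set $x=0$ and $\zeta=\sqrt{\mu\Delta/200}$. Repeat the following *epoch* until $\zeta$ has been halved $\lceil\log_4(1/\epsilon)\rceil$ times, then output $x$.
>
> 1. Set $x_0=x$ and compute $\mathbf g_0=\hat\nabla f(x_0)$ by a full pass.
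> 2. For $t=0,\dots,I-1$:
>    - If $t>0$, let $2^j$ be the largest power of two dividing $t$. Draw a fresh $\mathcal S$ from Lemma 1 with $\tau=2^{-j}/(12\log_2I)$, and use its tree to compute
>    $$\mathbf g_t=\mathbf g_{t-2^j}+\frac1n\sum_{i\in\mathcal S}\frac{\hat\nabla f_i(x_t)-\hat\nabla f_i(x_{t-2^j})}{\lambda_i}.$$
>    - Let $x_{t+1}$ be $x_t-\frac\zeta L\frac{\mathbf g_t}{\|\mathbf g_t\|}$ rounded to $\frac{\zeta}{8L\sqrt d}\mathbb Z^d$. If $\mathbf g_t=0$, use any unit direction.
> 3. Draw $t$ uniformly from $\{0,\dots,I-1\}$ and compute $\hat\nabla f(x_t)$ by a full pass. If its norm is at most $9\zeta$, set $x=x_t$ and halve $\zeta$. Otherwise set $x=x_I$.

**Practical considerations.** Vectors are cut into $B$-bit pieces and pipelined along the trees. The method needs only local gradients. Unlike gossip, it uses knowledge of a static graph and shared randomness.

## 5 Convergence Analysis

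**Theorem 1.** There are absolute constants $C,c>0$ such that the following holds for every connected $G$. Let $\kappa\ge C\sqrt n$, $\epsilon\le c$, $d\ge C\log^3(n\kappa/\epsilon)$ and $1\le B\le d^2$. Under Assumptions 1–4, every $\epsilon$-accurate protocol uses at least
$$c\Big(D+\frac{d}{B\,\overline{\deg}}\Big)\kappa\log\frac1\epsilon\quad\text{rounds},$$
and on some instance sends at least
$$c\,d\,\Gamma\,\kappa\log\frac1\epsilon\quad\text{bits}.$$

**Theorem 2.** Let $\kappa\ge\sqrt n$ and $\epsilon\le1/2$. For every connected $G$ and all $d,B\geq1$, a truncation of Algorithm 1 is $\epsilon$-accurate. It uses $\tilde O((D+d/B)\kappa\log(1/\epsilon))$ rounds and $\tilde O(d\,\Gamma\kappa\log(1/\epsilon))$ bits.

### 5.1 Discussion

**1. Steps versus precision.** On a sparse graph, latency and compression contribute additively to the number of rounds. The capacity that must be reserved on a link, namely $B$ times the number of rounds, is $\tilde\Theta((BD+d)\kappa\log(1/\epsilon))$. Coarser messages therefore help, as observed in [1], until $B\approx d/D$. The bound stated in [1] depends on $Q\sqrt\omega$ for $Q$ gossip steps of total cost $Q\omega$, which suggests an ever-growing benefit. Theorem 1 shows where the benefit ends for every method.

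**2. Effect of topology.** Suppose that balls of radius $\varrho\le\operatorname{diam}G$ contain $\Omega(\varrho^2)$ nodes. Then every family has $kr^2=O(n)$. Since $ks\le n$, we get $\Gamma=\Theta(\sqrt n)$. On a ring, two opposite arcs give $\Gamma=\Theta(n)$. The table lists the optimal costs divided by $\kappa\log(1/\epsilon)$, up to logarithms.

| Network | Rounds | Bits |
|---|---|---|
| Ring | $n+d/B$ | $dn$ |
| Two-dimensional torus | $\sqrt n+d/B$ | $d\sqrt n$ |
| Star or bounded-degree expander | $1+d/B$ | $d\sqrt n$ |

The complete graph also needs $d\sqrt n$ bits on this scale.

**3. Fixed networks.** For fixed $G$, pipelining is unnecessary. Every message after the first pass is then an integer vector of norm $O(\sqrt d)$, and there are $2^{O(d)}$ such vectors. The complexities are therefore $\Theta((1+d/B)\kappa\log(1/\epsilon))$ rounds and $\Theta(d\kappa\log(1/\epsilon))$ bits, with no hidden logarithms.

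**4. Stationary points.** The results extend beyond the PL class.

**Corollary 1.** Drop Assumption 2 and require $\|\nabla f(\hat x)\|\le\varepsilon$. Let $\mathcal T=L\Delta/\varepsilon^2\ge C\sqrt n$, $d\ge C\log^3(n\mathcal T)$ and $B\le d^2$. Then the bounds of both theorems hold with $\mathcal T$ in place of $\kappa\log(1/\epsilon)$.

*Proof.* Fix a small constant $\epsilon$ and put $\mu=\varepsilon^2/(2\epsilon\Delta)$. An $\varepsilon$-stationary point of a $\mu$-PL function has gap at most $\epsilon\Delta$, so Theorem 1 applies. For the upper bound, run Algorithm 1 with $\zeta=\varepsilon/10$ until its test first succeeds, and use (14) below. ∎

### 5.2 Proof Outline

*A chain of keys.* We define a game with $K$ hidden keys. Each key selects a $\Theta(d)$-dimensional vector, held in noisy shares by $k$ parties. Looking this vector up in another party's table gives the next key. We show that the lookups cost $\Omega(kd)$ bits each on average and must be made in sequence. Moreover, a lookup cannot finish while every node holding the table has received only a small multiple of $d$ bits.

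*A smooth counter.* We encode the game in a PL function that behaves like a binary counter with few registers. A register can advance only in the direction of its current key.

*The network.* We place the parties on the sets of a family.

## 6 Conclusion

For ill-conditioned PL problems, $\Gamma$ determines the bit complexity on every network, and $D+d/B$ determines the round complexity on every sparse network, up to logarithms. We have not determined the round complexity on dense graphs, the regime $\kappa\ll\sqrt n$, or the exact logarithmic factors. Our hard instances are nonconvex and give no lower bound for convex problems.

## A. Proofs

### A.1 A Communication Game

Fix $k\le n$, a length $K$, and $d'\in[d/2,d]$. For a small absolute constant $c_0$, put
$$\ell_0=(ndK)^5,\quad P=10^6K^2(\ell_0+K),\quad N=10^3KP^2,\quad W=\lceil e^{3c_0d'}\rceil.$$
Assume $d'\ge C\log P$, with $C$ large in terms of $c_0$. Let $\mathcal V$ be a set of $N$ *keys*, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^{d'}$.

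For each $t\in[K]$ there are four tables, indexed by $p,p',q\in\mathbb Z_P$ and $\iota\in[W]$. The entries $a_t(p)$ and $b_t(q)$ are uniform keys. The entries $X_t(p,p',\iota)$ and $Y_t(q)$ have law $\gamma$. All entries start out independent.

Independently, draw hidden variables $\mathsf H_t=(p_t,q_t,\iota_t,v_t,\theta_t)$ with independent components: uniform indices, a uniform key $v_t$, and $\theta_t\sim\gamma$. Put $p_0=q_0=0$. Then *plant* these values by overwriting
$$a_t(p_t)=b_t(q_t)=v_t,\qquad X_t(p_{t-1},p_t,\iota_t)=Y_t(q_{t-1})=\theta_t.$$

Alice receives $a$ and $X$. For $i\in[k]$, Bob $i$ receives $b$ and the shares
$$Y^i_t(q)=Y_t(q)+\varsigma\,\xi^i_t(q),\qquad\varsigma^2=k/400,$$
where the $\xi_t^i(q)\sim\gamma$ are independent. The parties run a deterministic blackboard protocol of length $\ell\le\ell_0$. They *win* if its last bits name $v_K$.

Call the input *regular* if the following hold for every $t$:

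- The entries of $a_t$ and $b_t$ are all distinct, except for the planted pair.
- The entries of $X_t$ have norms at most $1.5\sqrt{d'}$ and pairwise distances at least $\sqrt{d'}$.
- All shares have norm at most $2\sqrt{kd'}$, and $\|\frac1k\sum_iY_t^i(q_{t-1})-\theta_t\|\le\sqrt{d'}/10$.

Each Gaussian condition fails with probability $e^{-\Omega(d')}$. For small $c_0$, a union bound shows that the input is regular with probability at least $0.99$.

**Lemma 2.** Two parties hold $Z_1,\dots,Z_P$ and $Z'_1,\dots,Z'_P$ respectively, all i.i.d. with law $\nu$, and possibly further independent inputs. Let a rectangle $\mathcal A\times\mathcal B$ of probability at least $e^{-\lambda}$ be partitioned into at most $2^\ell$ rectangles. Let $\mathsf K$ be the law of the part containing the input, given $\mathcal A\times\mathcal B$. Let $\mathsf K_{p,q,z}$ be this law given also $Z_p=z$ and $Z'_q=z$, chosen arbitrarily if undefined. For independent uniform $p,q$ and $z\sim\nu$,
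$$\mathbb E\,\mathrm{TV}(\mathsf K,\mathsf K_{p,q,z})\le3\sqrt{(\ell+\lambda)/P}.$$

*Proof.* For an event $\mathcal E$ on one party's input, let $\phi_{\mathcal E}(p,z)=\Pr(\mathcal E\mid Z_p=z)/\Pr(\mathcal E)$. Conditioning on $\mathcal E$ costs relative entropy $\ln(1/\Pr\mathcal E)$. By independence, this bounds the sum of the relative entropies of the $P$ marginals. Pinsker's and Jensen's inequalities give
$$\mathbb E|\phi_{\mathcal E}-1|\le\sqrt{2\ln(1/\Pr\mathcal E)/P}.\tag{3}$$
For a part $\pi=\mathcal A'\times\mathcal B'$, the ratio $\mathsf K_{p,q,z}(\pi)/\mathsf K(\pi)$ equals $\phi_{\mathcal A'}\phi_{\mathcal B'}/(\phi_{\mathcal A}\phi_{\mathcal B})$. The total variation distance is therefore at most
$$\sum_\pi\mathsf K(\pi)\big[(1-\phi_{\mathcal A'})_++(1-\phi_{\mathcal B'})_++(\phi_{\mathcal A}-1)_++(\phi_{\mathcal B}-1)_+\big].$$
This expression is at least $1$ when $\phi_{\mathcal A}\phi_{\mathcal B}=0$, so it covers that case too. Each positive part has expectation at most half the bound in (3). Conclude by Jensen's inequality and $\sum_\pi\mathsf K(\pi)\ln(1/\Pr\pi)\le\ell+\lambda$. ∎

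We compare three laws:

- $\mathbb P$ is the law of the game.
- $\mathbb P^t$ omits only the planting of Alice's copy of $\theta_t$.
- $\mathbb Q^t$ plants only the values with index below $t$, and the Bobs' copy of $\theta_t$.

Lemma 2 compares $\mathbb P^t$ with $\mathbb Q^t$, as follows. Treat the Bobs as one party holding $b,Y,\xi$. Condition on $\mathsf H_{<t}$, on $\theta_t$, on all $\iota_s$, and on the differences $p'_s=p_s-p_t$ and $q'_s=q_s-q_t$ for $s\ge t$. Put
$$\begin{aligned}Z_p&=\big((a_s(p+p'_s))_{s\ge t},\ (X_s(p+p'_{s-1},p+p'_s,\iota_s))_{s>t}\big),\\ Z'_q&=\big((b_s(q+q'_s))_{s\ge t},\ (Y_s(q+q'_{s-1}))_{s>t}\big).\end{aligned}\tag{4}$$
Under $\mathbb Q^t$ these tuples are i.i.d. The law $\mathbb P^t$ sets $Z_{p_t}$ and $Z'_{q_t}$ to a common fresh value. Under $\mathbb Q^t$ the inputs are independent of $v_K$, so
$$\mathbb P^t(\text{win})\le1/N+3\sqrt{\ell/P}\le0.01.\tag{5}$$

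#### A.1.1 The Keys Are Found in Sequence

Call a segment of the protocol a *window* if, given the earlier transcript, Alice's behavior during it depends on her input only through a *summary* of at most $\sqrt W$ bits. The summary is a function of her input and the earlier transcript. Interaction within a window is unrestricted.

**Proposition 1.** A protocol consisting of $K$ windows wins with probability less than $1/2$.

*Proof.* Given $\mathsf H$, the true transcript is generated window by window from the conditional laws under $\mathbb P$. Define an *ideal* transcript by generating window $t$ from the conditional law under $\mathbb Q^t$, given $\mathsf H$ and the earlier transcript. Use a fixed default if this law is undefined.

This law depends on $\mathsf H$ only through $\mathsf H_{<t}$ and $\theta_t$. Hence $\mathsf H_{\ge t}$ is independent of the pair formed by $\mathsf H_{<t}$ and the first $t-1$ ideal windows. Also, the whole ideal transcript is independent of $v_K$.

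Couple the two transcripts maximally, one window at a time. The sub-probability law of the histories on which they still agree is dominated by both the true law and the ideal law. We bound the probability that they first disagree in window $t$.

The earlier transcript $\pi$ defines a rectangle $\mathcal A\times\mathcal B$. Call it *light* if one of
$$\mathbb P^t(\mathcal A\mid\mathsf H),\qquad\mathbb Q^t(\mathcal A\mid\mathsf H),\qquad\mathbb Q^t(\mathcal B\mid\mathsf H)$$
is below $2^{-\ell}/(100K)$. Each of these is the average of $\mathbb P(\mathcal A\mid\mathsf H)$ or $\mathbb P(\mathcal B\mid\mathsf H)$ over the omitted planted values, and does not depend on those values. Both $\mathbb P(\mathcal A\mid\mathsf H)$ and $\mathbb P(\mathcal B\mid\mathsf H)$ are at least $\mathbb P(\pi\mid\mathsf H)$. Summing over at most $2^\ell$ histories shows that light ones have true probability at most $3/(100K)$.

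On the other histories we average under the ideal law, in two steps.

First replace $\mathbb P$ by $\mathbb P^t$. The two sides are independent given $\mathsf H$ and $\pi$, and the Bobs' law is unchanged. It therefore suffices to compare the laws of Alice's summary. Apply Lemma 2 to her $W$ entries $X_t(p_{t-1},p_t,\cdot)$, with a trivial second party, averaging over $(\iota_t,\theta_t)$. The error is at most
$$3\sqrt{(\sqrt W+\ell+\ln(100K))/W}.$$

Next replace $\mathbb P^t$ by $\mathbb Q^t$. Lemma 2, applied to (4), bounds the error by $3\sqrt{(3\ell+2\ln(100K))/P}$.

In each step we keep only the non-lightness conditions that the step needs. These do not involve the variables being averaged. Both errors are at most $1/(100K)$. The coupling therefore fails with total probability at most $0.05$, and the protocol wins with probability at most $0.05+1/N$. ∎

#### A.1.2 Each Key Costs $\Omega(kd)$ Bits

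**Lemma 3.** Let $\Lambda$ be differentiable, with $\Lambda(\theta)+200\|\theta\|^2$ convex and $\int e^\Lambda d\gamma=1$. For every sufficiently large integer $a_0$,
$$\int_{\{\Lambda\ge a_0,\ \|\nabla\Lambda\|^2\le a_0/4\}}e^\Lambda\,d\gamma\le Ce^{-ca_0}.$$

*Proof.* Let $\mathsf N$ be the standard normal distribution function. Gaussian isoperimetry [25] states that the $h$-neighborhood of a set of measure $\mathsf N(-x)$ has measure at least $\mathsf N(-x+h)$. Since $(\ln\mathsf N)'(-u)\ge u$, this is at least $e^{hx-h^2/2}\mathsf N(-x)$.

For an integer $a\ge a_0$, let $\mathcal E=\{a\le\Lambda<a+1,\ \|\nabla\Lambda\|\le\sqrt a/2\}$. We may assume $\gamma(\mathcal E)=\mathsf N(-x)>0$. As $\gamma(\mathcal E)\le e^{-a}$, we have $x\ge\sqrt a$. By the convexity assumption, $\Lambda\ge a-h\sqrt a/2-200h^2$ on the $h$-neighborhood of $\mathcal E$. Integrating $e^\Lambda$ there gives
$$1\ge e^a\gamma(\mathcal E)\exp\big(h\sqrt a/2-401h^2/2\big).$$
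Taking $h=\sqrt a/802$ yields $\int_{\mathcal E}e^\Lambda d\gamma\le e^{1-a/3208}$. Sum over $a$. ∎

**Proposition 2.** A protocol that wins with probability at least $1/2$ has $\ell\ge c\,kd'K$.

*Proof.* Let $\Omega$ collect $\mathsf H$ and the four tables. For a transcript prefix $\pi$, define the score
$$\mathsf s_t(\pi)=\varsigma^{-1}\sum_{i=1}^k\mathbb E\big[\xi^i_t(q_{t-1})\mid\pi,\Omega\big].$$
Given $\Omega$, the Bobs have independent inputs. Each summand is a martingale starting at zero, and each written bit changes at most one summand. So the summands are orthogonal.

A standard Gaussian vector conditioned on an event of probability $\alpha$ has a mean of squared norm at most $2\ln(1/\alpha)$. Apply this to the vector of all the noises. For the full transcript $\Pi$, it gives
$$\sum_{t=1}^K\mathbb E\|\mathsf s_t(\Pi)\|^2\le2\ell/\varsigma^2=800\,\ell/k.\tag{6}$$
It remains to show that each term is at least $cd'$.

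Fix $t$. Condition on all of $\Omega$ except $\iota_t$, $\theta=\theta_t=Y_t(q_{t-1})$, and the $W$ entries $X_t(p_{t-1},p_t,\cdot)$. The conditioned variables have the same law under $\mathbb P$ and $\mathbb P^t$.

Let $\alpha_\pi$ be the probability that Alice's input is consistent with $\pi$. Let $\beta_\pi(\theta)$ be the probability, over the noises, that all the Bobs' inputs are consistent with $\pi$. Ignoring prefixes of probability zero, put
$$\bar\beta_\pi=\int\beta_\pi\,d\gamma,\qquad\Lambda_\pi=\ln(\beta_\pi/\bar\beta_\pi).$$
Differentiating the Gaussian density of the shares gives $\nabla\Lambda_\pi(\theta)=\mathsf s_t(\pi)$. Moreover, $\beta_\pi(\theta)e^{200\|\theta\|^2}$ is a mixture of exponentials of linear functions, so it is log-convex. Thus Lemma 3 applies to $\Lambda_\pi$.

With respect to $\gamma$, the joint density of reaching $\pi$ and of $\theta$ is $\alpha_\pi\beta_\pi$ under $\mathbb P^t$. Under $\mathbb P$ it is $\alpha_\pi\beta_\pi\phi_\pi$, where $\phi_\pi$ is the average over $\iota$ of the likelihood ratios in (3). Hence
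$$\int|\phi_\pi-1|\,d\gamma\le\sqrt{2\ln(1/\alpha_\pi)/W}.$$

Let $a_0=\lceil c_0d'\rceil$. Stop the transcript at the first prefix with $\Lambda_\pi(\theta)\ge a_0$, and call this a *crossing*. A crossing can occur only on a bit written by a Bob. Such a bit leaves $\alpha_\pi$ and $\phi_\pi$ unchanged and splits $\beta_\pi$ between the two children.

Charge each crossing prefix to its parent. The $L^1$ distance between the two laws of the stopped transcript together with $\theta$ is then at most
$$\sum_\pi\int_{\{\Lambda_\pi<a_0\}}\alpha_\pi\beta_\pi|\phi_\pi-1|\,d\gamma\le e^{a_0}\sum_\pi\alpha_\pi\bar\beta_\pi\sqrt{\frac{2\ln(1/\alpha_\pi)}W}\le(\ell+1)e^{a_0}\sqrt{\frac{2\ell}W}\le0.01.$$
Here the sums run over all prefixes. We used that, at each length, $\alpha_\pi\bar\beta_\pi$ is a probability distribution of entropy at most $\ell$.

Now remove the conditioning. Under $\mathbb P^t$, winning without a crossing has probability at most $0.01$, by (5). By Lemma 3, a crossing with $\|\nabla\Lambda_\pi\|^2\le a_0/4$ has probability at most $C(\ell+1)e^{-ca_0}\le0.01$.

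So under $\mathbb P$, a crossing with $\|\mathsf s_t\|^2>a_0/4$ has probability at least $0.47$. Optional stopping gives $\mathbb E\|\mathsf s_t(\Pi)\|^2\ge a_0/10$. Combine this with (6). ∎

### A.2 Encoding the Game in a PL Function

Let $K=ST$, where $T=2^{J-1}$ and $J\ge2$. Take the keys to be unit vectors in $\mathbb R^m$ with pairwise inner products at most $1/100$. Random vectors achieve this with $m=O(\log N)$.

**Proposition 3.** There are functions $F_0,\dots,F_k$ on $\mathbb R^{d'+SJm}$, with $F_0$ determined by Alice's input and $F_i$ by the input of Bob $i$, such that the following hold on regular inputs. Put $F=F_0+\frac1k\sum_{i\ge1}F_i$.

(a) The smoothness constant and the gradient norm at $0$ are at most $C$ for $F_0$, and at most $C\sqrt k$ for each $F_i$.

(b) $F(0)-F^*\le CT$, and $F-F^*\le CT\|\nabla F\|^2$ everywhere.

(c) A fixed rule recovers $v_K$ from any point with $F-F^*<4^{-S}T$.

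#### A.2.1 Construction

There are $S$ *stages*. Each has registers $z_1,\dots,z_J\in\mathbb R^m$, written $z_j=r_ju_j$ with $\|u_j\|=1$. One more variable $y\in\mathbb R^{d'}$ is common to all stages. We will choose a large constant $\rho$ and then a constant $R\gg\rho^2$. Until they are fixed, $C$ and $c$ do not depend on them.

*Radial profiles.* Let $\sigma$ be a smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $R_j=1.9^jR$. For register $j$, write $\sigma_i=\sigma(r_j/R_j-i)$ for $i=1,2,3$; primes denote derivatives in $r_j$. Define functions that vanish at $0$ by
$$H_j'(r)=\min\{r,1\}+(r-6R_j)_+,\qquad e_j'(r)=\big(\min\{2r-2,\ 2,\ 5R_j+1-r\}\big)_+,$$
$$\eta_j'(r)=3.2^jR\,R_j^{-2}\big(\min\{r-1,\ 8R_j-r\}\big)_+.$$
Then $H_j-e_j$ has slope $-1$ on $[2,5R_j-1]$, slope $r-5R_j$ on $[5R_j-1,5R_j+1]$, and slope at least $1$ afterwards. Its minimum is at $5R_j$.

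Starting from $E_0=M_0=0$, put
$$E_j=2E_{j-1}+10R_j,\qquad g_j=2\big[e_j+(M_{j-1}+E_{j-1})\sigma_1+E_{j-1}\sigma_3\big]+\eta_j,\qquad M_j=M_{j-1}+\sup g_j.$$
We have $E_j\le CR\,2^j$ and $E_{J-1}\ge RT$. Also $M_j\le3M_{j-1}+CR\,3.2^j$, so $M_j\le CR\,3.2^j$. The construction relies on $1.9<2$, which keeps the total depth of order $T$, and on $3<3.2<1.9^2$, which keeps the function smooth.

The function $g_j$ is nondecreasing, vanishes on $[0,1]$, and is constant beyond $8R_j$. It satisfies
$$g_j\ge r\ \text{ and }\ rg_j'\le Cg_j\ \text{ on }[2,8R_j],\qquad g_j\le CR_j(1+\eta_j')\ \text{ on }[0,7R_j].\tag{7}$$
The first inequality follows from $2e_j\ge r$. For $r\le R_j$, the others follow from $g_j=2e_j+\eta_j$, where $\eta_j$ is proportional to $(r-1)_+^2$. For $r\ge R_j$, use that $g_j$ has order $3.2^jR$ and $g_j'\le C\,3.2^jR/R_j$, and that $\eta_j'\ge3.2^jR/(2R_j)$ up to $7R_j$.

*Angular profiles.* For unit vectors $u,v$, let $\psi_v(u)=(1-10^4\|u-v\|^2)_+^2$ and $v^\perp=v-\langle u,v\rangle u$. The spherical gradient is $\nabla_{\!S}\psi_v=4\cdot10^4\sqrt{\psi_v}\,v^\perp$. Where $\psi_v\ge1/2$,
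$$1-\psi_v\le8\cdot10^4\|v^\perp\|^2\le\|\nabla_{\!S}\psi_v\|^2.\tag{8}$$
Set
$$\Psi_t=\tfrac12\sum_p\psi_{a_t(p)}+\tfrac12\sum_q\psi_{b_t(q)}.$$
Distinct keys have disjoint supports. So $0\le\Psi_t\le1$, and $\Psi_t=\psi_{v_t}$ near any point where $\Psi_t>1/2$. At a zero register, set $\Psi_t=0$.

*The counter.* Each stage has a tree whose root has height $J$. The left subtree of the root is a complete binary tree with $T$ leaves. The right child of the root is a dummy. A vertex of height $j\geq1$ uses register $j$ of its stage.

Number the internal vertices $1,\dots,K$, stage by stage and in in-order within each stage. Let leaf $t$ be the leaf just before vertex $t$. Thus leaf $t$ lies in the left subtree of vertex $t$. For $t>1$, vertex $t-1$ either has leaf $t$ in its right subtree or is the root of the previous stage.

For a vertex $\nu$ of height $j$ with children $\nu0,\nu1$, define a penalty and a reward by
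$$\begin{aligned}U_\nu&=(1-\Psi_\nu(u_j))\,g_j(r_j)+(1-\sigma_1)U_{\nu0}+\sigma_2U_{\nu1},\\ Q_\nu&=e_j(r_j)+(1-\sigma_1)Q_{\nu0}+\sigma_1E_{j-1}+\sigma_3Q_{\nu1}.\end{aligned}$$
Leaves have $U=Q=0$. The dummy has $U=0$ and $Q=E_{J-1}$. By induction, $0\le U_\nu\le M_j$ and $0\le Q_\nu\le E_j$. The stage function is
$$\Phi=\sum_jH_j(r_j)+U_{\rm root}-Q_{\rm root}.$$
As register $j$ advances, it first turns off its left subtree, which lets the lower registers return to zero. It then turns on the penalties of its right subtree, and finally the rewards.

For a vertex or leaf $\nu$, let $w_\nu$ be the product, along the path from the root, of $1-\sigma_1$ for each left turn and $\sigma_3$ for each right turn. Define $\bar w_\nu\ge w_\nu$ in the same way, with $\sigma_2$ in place of $\sigma_3$. Since $(1-\sigma_1)\sigma_2=0$, at most one vertex of each height in a stage has $\bar w_\nu>0$.

*The lookups.* Let $\chi$ be a smooth radial cutoff that equals $1$ on the ball of radius $1/4$ and $0$ outside radius $1/3$. Let $h(r)=\int_0^r(1-\sigma(s-2))\,ds$ and $\mathrm{cl}(z)=h(\|z\|)z/\|z\|$. This map is $1$-Lipschitz, has norm at most $3$, and is the identity on the ball of radius $2$.

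Put $\hat X=X/\sqrt{d'}$ and $\hat Y=\frac1k\sum_iY^i/\sqrt{d'}$. Let $z$ be the register of vertex $t$, and let $u^-$ be the direction of the register of vertex $t-1$. Define
$$\begin{aligned}\Theta_t={}&\rho^2\sum_q\chi(u^--b_{t-1}(q))\,\big\langle\hat Y_t(q),\mathrm{cl}(y/\rho)\big\rangle\\&+4\sum_{p,p',\iota}\chi(u^--a_{t-1}(p))\,\chi\big(y/\rho-\hat X_t(p,p',\iota)\big)\,\big\langle a_t(p'),\mathrm{cl}(z)\big\rangle.\end{aligned}$$
For $t=1$, replace the factors involving $u^-$ by the indicators of $q=0$ and $p=0$. The terms within each sum have disjoint supports, so $|\Theta_t|\le C\rho^2$.

Let $\omega_t$ be the weight $w$ of leaf $t$, multiplied by the factors $\sigma_3$ of the roots of all earlier stages. At most one $\omega_t$ is nonzero at any point. Where $\omega_t\neq0$, the register defining $u^-$ has norm at least $3R$.

*Assembly.* Stage $l$ measures length in units of $2^{-l}$. That is, its registers are multiplied by $2^l$ before they enter any formula above, and so is $y$ inside its terms $\Theta_t$. With this convention, put
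$$F=\tfrac12\|y\|^2+\sum_{l=1}^S4^{-l}\Phi_l-\mathcal L,\qquad\mathcal L=\sum_{l=1}^S4^{-l}\sum_{t\text{ in stage }l}\omega_t\Theta_t.$$
Let $F_i$ consist of the terms of $F$ that involve $b$, with $\hat Y$ replaced by $Y^i/\sqrt{d'}$. Let $F_0$ consist of the other terms. By linearity, $F=F_0+\frac1k\sum_iF_i$.

#### A.2.2 There Are No Other Flat Points

Fix a stage and a register $j$. Let $\nu$ be the vertex of height $j$ with $\bar w=\bar w_\nu>0$, and put $w=w_\nu$. If there is no such vertex, put $w=\bar w=0$. The radial derivative in this register is
$$\partial_r\Phi=H_j'+\bar w\big[(1-\Psi_\nu)g_j'-\sigma_1'U_{\nu0}+\sigma_2'U_{\nu1}\big]-w\big[e_j'+\sigma_1'(E_{j-1}-Q_{\nu0})+\sigma_3'Q_{\nu1}\big].\tag{9}$$
The tangential gradient $\nabla^\perp\Phi$ has norm $\bar wg_j\|\nabla_{\!S}\Psi_\nu\|/r$. The definition of $g_j$ gives
$$\Psi_\nu\le\tfrac12\quad\Longrightarrow\quad\partial_r\Phi\ge H_j'+\bar w\,\eta_j'/2.\tag{10}$$
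If instead $\Psi_\nu>1/2$, then (7) and (8) give
$$\bar w(1-\Psi_\nu)g_j\le r\|\nabla^\perp\Phi\|,\qquad\text{and for }r\ge2,\quad\bar w(1-\Psi_\nu)g_j'\le C\|\nabla^\perp\Phi\|.\tag{11}$$

Call a stage *finished* if its root register has $r_J\ge4R_J$.

**Lemma 4.** For suitable constants $\rho$ and $R$, if $l$ is the first unfinished stage, then $\|\nabla F\|\ge c\,2^{-l}$.

*Proof.* Work in the units of stage $l$. Descend from its root, turning left when $r_j\le R_j$ and right when $r_j\ge4R_j$. Every vertex reached has $w=\bar w=1$.

*Case 1: the descent stops at a vertex $\nu$ with $R_j<r_j<4R_j$.*

Suppose first that $\sigma_2'U_{\nu1}=0$. If $\Psi_\nu\le1/2$, then $\partial_r\Phi\ge1$ by (10). Otherwise (9) and (11) give $\partial_r\Phi\le-1+C\|\nabla^\perp\Phi\|$. In both cases $\|\nabla_{z_j}\Phi\|\ge c$. The gradient of $\mathcal L$ in this register has norm at most $C\rho^2/R$, which is negligible for large $R$.

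Suppose next that $\sigma_2'U_{\nu1}>0$. Then $2R_j<r_j<3R_j$, so all descendants of $\nu$ have $w=0$. All $\omega_t$ vanish. Since they are nonnegative, so do their gradients, and $\nabla\mathcal L=0$. As $U_{\nu1}>0$, some register $i<j$ has $r_i>1$. Take the lowest one. All penalties below height $i$ vanish, so (9) gives $\partial_{r_i}\Phi\ge1$.

*Case 2: the descent reaches leaf $t$.*

Here $\omega_t=1$, and all the leaf weights have zero gradient. If $t>1$ and $\Psi_{t-1}(u^-)\le1/2$, then (10) gives a radial derivative of at least $1$ in the register of vertex $t-1$. This suffices, because $\Theta_t$ depends only on the direction of that register. Otherwise, only the terms with $p=p_{t-1}$ and $q=q_{t-1}$ survive in $\Theta_t$, and their factors involving $u^-$ equal $1$.

Now $\nabla_yF=y-\rho\,\mathrm{cl}'(y/\rho)\hat Y_t(q_{t-1})+O(1/\rho)$, where $\mathrm{cl}'$ is the Jacobian. We may assume that this has norm at most $1$. Regularity gives $\|\hat Y_t(q_{t-1})\|\le1.6$. For large $\rho$ it follows that $\|y/\rho\|<2$. The Jacobian is then the identity, so $\|y/\rho-\theta_t/\sqrt{d'}\|<1/4$. The second sum in $\Theta_t$ therefore equals $4\langle v,\mathrm{cl}(z)\rangle$, where $v=v_t$.

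The register $z=ru$ of vertex $t$ has $r\le R_j$. In this register, $\nabla F$ is the gradient of
$$H_j(r)-e_j(r)+(1-\Psi_t(u))g_j(r)-4h(r)\langle u,v\rangle.$$
If $r\le1$, this gradient is $z-4v$, which has norm at least $3$. So let $r>1$. If $\Psi_t\le1/2$, and either $r\ge3$ or $\langle u,v\rangle\le1/8$, then the radial derivative is at least $1/2$ by (10).

In the remaining cases $\langle u,v\rangle>1/8$. Then $u$ lies outside the support of $\psi_{v'}$ for every other key $v'$, and
$$\nabla^\perp F=-\big(g_j\nabla_{\!S}\psi_v+4hv^\perp\big)/r.$$
Both terms in the parentheses are nonnegative multiples of $v^\perp$.

- If $\Psi_t\le1/2$, then $r<3$ and $\|v^\perp\|\ge c$, so $\|\nabla^\perp F\|\ge c$.
- If $\Psi_t>1/2$, the radial derivative is at most $-1+(1-\Psi_t)g_j'$. Moreover, $(1-\Psi_t)g_j'\le C\|\nabla^\perp F\|$. This follows from (11) when $r\ge2$, and from (8) and $g_j'\le5$ when $r<2$. So $\|\nabla F\|\ge c$. ∎

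From now on, $\rho$ and $R$ are fixed and absorbed into the constants.

#### A.2.3 Proof of Proposition 3

*Part (a).* Unfold the recursions. The terms $H_j$ are uniformly smooth and act on distinct registers. Every other term of height $j$ is a weight times a function of $z_j$ alone. That function has value $O(3.2^j)$, gradient $O(3.2^j/R_j)$ and Hessian $O(1)$. The weight has gradient $O(1/R_j)$ and Hessian $O(1/R_j^2)$, because $\sum_{i>j}1/R_i=O(1/R_j)$.

Almost everywhere, only one vertex of each height contributes. The Hessian of a stage is therefore a block-diagonal matrix of norm $O(1)$, plus terms of total norm $O(\sum_j3.2^j/1.9^{2j})=O(1)$. The same argument applies separately to the terms involving $a$ and those involving $b$. Rescaling preserves Hessians, and different stages use different registers.

Likewise, only one term of $\mathcal L$ contributes at almost every point. In its own units, its value and first two derivatives are $O(1)$, or $O(\sqrt k)$ when $\hat Y$ is replaced by a single share. All gradients are locally Lipschitz, so these almost-everywhere bounds give smoothness. At the origin only $\Theta_1$ contributes to the gradients.

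*Part (c).* Put $\Phi^*=(H_J-e_J)(5R_J)-2E_{J-1}\ge-E_J$. Since $Q_{\rm root}\le e_J+(1+\sigma_3)E_{J-1}$, we have
$$\Phi-\Phi^*\ge(1-\sigma_3)E_{J-1}+(1-\Psi_{\rm root})g_J.$$
The right side is nonnegative. It is at least $E_{J-1}\ge RT$ if $\sigma_3=0$ or $\Psi_{\rm root}\le1/2$.

A stage with a nonzero $\omega_t$ has $\sigma_3=0$ at its root, and $|\Theta_t|\le R/2$. Hence
$$F-\sum_l4^{-l}\Phi^*\ge\tfrac12\sum_l4^{-l}(\Phi_l-\Phi^*).$$
Both sides vanish when each root register equals $5R_J$ times its key and all other variables are zero. So $F^*=\sum_l4^{-l}\Phi^*$. If $F-F^*<4^{-S}T$, then $\Psi_K>1/2$ at the last root register. The key nearest to its direction is then $v_K$.

*Part (b).* As $F(0)=0$, we have $F(0)-F^*\le E_J\le CT$. We next show that every stage satisfies
$$\Phi-\Phi^*\le CT(1+\|\nabla\Phi\|^2).\tag{12}$$
Start from $\Phi-\Phi^*\le E_J+\sum_j[H_j+\bar w(1-\Psi_\nu)g_j]$.

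For $r_j\ge6R_j$, equation (9) gives $\partial_r\Phi\ge1+r_j-6R_j$. So $H_j\le CR_j+C\|\nabla\Phi\|^2$ everywhere. It also follows that $g_j\le CR_j^2\le C\|\nabla\Phi\|^2$ when $r_j\ge7R_j$. When $r_j\le7R_j$, inequalities (7), (10) and (11) give $\bar w(1-\Psi_\nu)g_j\le CR_j(1+\|\nabla\Phi\|)$. Since $\sum_jR_j\le CT$, this proves (12).

A finished stage satisfies the stronger bound
$$\Phi-\Phi^*\le CT\|\nabla\Phi\|^2.\tag{13}$$
By (12), we may assume that $\|\nabla\Phi\|$ is below a small constant. In a finished stage,
$$\Phi=\sum_{j<J}H_j+(H_J-e_J)+(1-\Psi_{\rm root})g_J-2E_{J-1}.$$
The lower registers then have $r_j<1$ and contribute at most $\|\nabla\Phi\|^2/2$. By (10), $\Psi_{\rm root}>1/2$. By (11), $|(H_J-e_J)'|\le C\|\nabla\Phi\|<1$. So $|r_J-5R_J|<1$, and $H_J-e_J$ exceeds its minimum by at most $C\|\nabla\Phi\|^2$. Finally, (7) and (8) give
$$(1-\Psi_{\rm root})g_J\le r_J^2\|\nabla^\perp\Phi\|^2/g_J\le r_J\|\nabla\Phi\|^2.$$
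This proves (13).

If all stages are finished, then $\mathcal L$ vanishes locally, and (13) gives the claim. Otherwise let $l$ be the first unfinished stage. Then $|\mathcal L|\le C4^{-l}$ and $\|\nabla\mathcal L\|\le C2^{-l}$. Apply (13) to the earlier stages and (12) to the others to get
$$F-F^*\le CT\big(4^{-l}+\|\nabla(F+\mathcal L)\|^2\big)\le CT\big(4^{-l}+\|\nabla F\|^2\big).$$
Lemma 4 absorbs the term $4^{-l}$. ∎

### A.3 Proof of Theorem 1

*The instance.* Take a $(k,s,r)$-family $V_1,\dots,V_k$ with $\sqrt k\,s/n\ge1/(6\sqrt n)$. By (2), this holds for a family attaining $\Gamma$, for one attaining $D$, and for two disjoint sets of size $\lfloor n/2\rfloor$.

Use the game with $k'=\lceil k/2\rceil$ Bobs. Put $\alpha=cL\sqrt k\,s/n$. Let $T$ be the largest power of two not exceeding $c\alpha/\mu$, and put $\lambda^2=\Delta/(C\alpha T)$. Assign functions as follows:

- For $i\le k'$, each node of $V_i$ holds $\frac{\alpha n}{k's}\lambda^2F_i(x/\lambda)$.
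- Each node of the other sets holds $\frac{\alpha n}{(k-k')s}\lambda^2F_0(x/\lambda)$.
- All remaining nodes hold zero.

Then $f(x)=\alpha\lambda^2F(x/\lambda)$. On regular inputs, Proposition 3 gives Assumptions 1 and 2, and $f(0)-f^*\le\Delta$. Since $\kappa\ge C\sqrt n$, we may assume that $T$ exceeds any given constant. Hence
$$\|\nabla f_i(0)\|^2\le CL^2\lambda^2\le C\sqrt n\,L\Delta/T\le nL\Delta.$$

Take $S=\lfloor\log_4(c/\epsilon)\rfloor$. By Proposition 3(c), a point with gap at most $\epsilon\Delta$ determines $v_K$. The length of the game satisfies
$$K=ST\ge c\,\frac{\sqrt k\,s}{n}\,\kappa\log\frac1\epsilon.$$
We have $SJm=O(\log(1/\epsilon)\log\kappa\,\log(ndK))$. The assumption on $d$ therefore allows $d'=d-SJm\ge\max\{d/2,\,C\log P\}$.

Given an $\epsilon$-accurate protocol, extend each node's behavior arbitrarily to invalid inputs. Fix the shared string so that, with probability at least $0.89$, the input is regular and the output determines $v_K$.

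*Bits.* Use a family attaining $\Gamma$, and suppose that the protocol sends at most $\mathsf b$ bits on every instance. For an integer $0\le\varrho<\lceil r/2\rceil$, let Bob $i$ simulate the nodes within distance $\varrho$ of $V_i$. Alice simulates all other nodes. These regions are disjoint, and each party knows the functions in its region.

Traffic between regions is written on the blackboard. By Assumption 4, the board determines who writes next. The party holding the output node appends the decoded key.

An edge leaves the region of Bob $i$ at radius $\varrho$ for at most two pairs $(i,\varrho)$, because its inner endpoint determines the pair. So some radius has expected traffic at most $4\mathsf b/r$, counting only regular inputs. Abort if the traffic would exceed $40\mathsf b/r$. The resulting protocol still wins with probability above $1/2$.

Proposition 2 now gives $40\mathsf b/r+\lceil\log_2N\rceil\ge c\,kdK$. This inequality is trivial if its left side exceeds $\ell_0$. Since $\log N=O(d)$ and $K$ is large,
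$$\mathsf b\ge c\,rkdK\ge c\,d\,\Gamma\kappa\log(1/\epsilon).$$

*Rounds.* Take $k=2$. Alice simulates $V_2$, and Bob simulates all other nodes. All network traffic is written on the board. Suppose that every block of $\mathsf r$ consecutive rounds is a window, where $1\le\mathsf r\le\max\{n,d\}$. Announcing the key is one more window. A protocol with at most $(K-1)\mathsf r$ rounds writes at most $\ell_0$ bits, because $B\le d^2$. It would thus contradict Proposition 1. We apply this in two ways.

First use a family attaining $D$, with $\mathsf r=r$. Given all earlier traffic, the messages sent by $V_2$ in the next $r$ rounds depend only on the functions within distance $r-1$ of $V_2$. Alice knows these functions, so the messages themselves form a summary. The protocol therefore needs more than $(K-1)r\ge cD\kappa\log(1/\epsilon)$ rounds.

Next let $V_2$ consist of the $\lfloor n/2\rfloor$ nodes of smallest degree, and let $V_1$ consist of as many other nodes. Each node in $V_2$ has degree at most $2\overline{\deg}$. Put $\mathsf r=\lfloor c_0d'/(2B\,\overline{\deg})\rfloor$.

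During $\mathsf r$ rounds, such a node receives at most $c_0d'$ bits and sends at most as many. Its behavior is described by a table of its responses to all possible incoming strings. Together these tables have at most $nc_0d'\,2^{c_0d'}\le\sqrt W$ bits, so they form a summary.

If $\mathsf r\ge1$, the protocol therefore needs at least $c\,\frac{d}{B\,\overline{\deg}}\,\kappa\log(1/\epsilon)$ rounds. If $\mathsf r=0$, this follows from the first bound, since $D\ge1/3$. Averaging the two bounds completes the proof. ∎

### A.4 Proof of the Upper Bound

#### A.4.1 Proof of Lemma 1

*Clusters.* Fix a node set and a scale $r$. Grow a ball of $G$ around a remaining node in steps of $r$, until one more step would fail to double the number of remaining nodes inside. Make the remaining nodes in the ball a cluster, and set aside those in the next shell. Repeat until no node remains.

The clusters have radius at most $r\log_2n$, lie at pairwise distance at least $r$, and cover at least half the set. Give them one color and recurse on the nodes set aside. This partitions the set using $O(\log n)$ colors.

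*The root.* Apply this to all nodes at scale $r^*=\lfloor6D\rfloor+1$. Some cluster of the first color has at least $n/6$ nodes. Otherwise those clusters could be split into two unions of at least $n/6$ nodes each, giving $D\ge r^*/6$. Let $o$ be the center of such a cluster, and put $Z_\varrho=\{i:\operatorname{dist}(i,o)\ge\varrho\}$.

For $\varrho\ge2r^*\log_2n$, the set $Z_\varrho$ is at distance at least $\varrho/2$ from this cluster. The definition of $D$ then gives $|Z_\varrho|\le12nD/\varrho$. Using $|Z_\varrho|\le n$ for smaller $\varrho$, we get for all $\varrho>0$
$$|Z_\varrho|/n\le CD\log n/\varrho.$$

*The probabilities.* For $r=1,2,4,\dots\le n$, partition $Z_r$ at scale $r$, using singletons for $r=1$. Group the clusters by scale, color and dyadic size. There are $M=O(\log^3n)$ groups.

Consider a group at scale $r$ with $k$ clusters and $qn$ nodes in total. It satisfies $r\sqrt k\,q\le C\Gamma\log n$. For $k\ge2$ this follows from the definition of $\Gamma$. For $k=1$ it follows from the bound on $|Z_r|$.

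Choose $\varrho=CD\log n/\tau$, so that $|Z_\varrho|\le\tau n$. Put $\lambda_i=0$ on $Z_\varrho$, and $\lambda_o=1$. For any other node $i$, let $q_i$ be the least value of $q$ among the groups containing $i$. Let $\lambda_i$ be $\min\{1,Mq_i/(n\tau^2)\}$ rounded up to a power of two.

For vectors of norm at most one, the bias is at most $\tau$. The variance is at most
$$\frac1{n^2}\sum_{0<\lambda_i<1}\frac1{\lambda_i}\le\frac{\tau^2}{Mn}\sum_{0<\lambda_i<1}\frac1{q_i}\le\tau^2,$$
because each group contributes at most $n$ to the last sum. This proves (a).

*The tree.* In a given group, the expected number of clusters that meet $\mathcal S$ is at most
$$\min\{k,\,2Mq^2/\tau^2\}\le\sqrt{2Mk}\,q/\tau.$$
For each such cluster, at scale $r$, choose a sampled node $i$ in it. Join its center to the center of the cluster of $i$ at scale $2r$, or to $o$ if $i\notin Z_{2r}$. Use a shortest path, which has length $O(r\log n)$.

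The union of these paths connects $\mathcal S$ to $o$ and has expected size $O(M^{3/2}\Gamma\log^2n/\tau)$. Only scales $r\le\varrho$ occur, so every node of the union is within distance $O(\varrho\log n)$ of $o$ inside it. A breadth-first tree of the union proves (b). ∎

#### A.4.2 Proof of Theorem 2

*Gradient error.* Rounding changes a gradient by at most $\zeta/2$ and a step by at most $\zeta/(16L)$. Hence $\|\hat\nabla f_i(x_t)-\hat\nabla f_i(x_{t-2^j})\|\le3\cdot2^j\zeta$.

The vector $\mathbf g_t-\hat\nabla f(x_t)$ is a sum of at most $\log_2I$ sampling errors. By Lemma 1, each has expected norm at most $\zeta/(2\log_2I)$. So $\mathbb E\|\mathbf g_t-\nabla f(x_t)\|\le\zeta$, conditionally on the history before the epoch.

*Descent.* Smoothness gives
$$f(x_t)-f(x_{t+1})\ge\frac\zeta L\Big(\frac{15}{16}\|\nabla f(x_t)\|-2\|\mathbf g_t-\nabla f(x_t)\|-\zeta\Big).$$
The test in step 3 succeeds whenever $\|\nabla f(x_t)\|\le8\zeta$. If $\pi$ is its conditional success probability, then
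$$\mathbb E[f(x_0)-f(x_I)]\ge I\zeta^2(4-7\pi)/L.$$

Sum this over the epochs run with one value of $\zeta$, first truncating their number. The decreases telescope to at most the initial gap $\Delta'$. The values of $\pi$ have expected sum at most one. Therefore
$$\mathbb E[\text{number of these epochs}]\le\frac14\Big(7+\frac{L\Delta'}{I\zeta^2}\Big).\tag{14}$$

A successful test certifies $\|\nabla f\|\le10\zeta$, and hence a gap of at most $50\zeta^2/\mu$. Each value of $\zeta$ thus starts with $\Delta'\le200\zeta^2/\mu$, and the output has gap at most $\epsilon\Delta$. Since $I\le2\kappa$, the expected total number of epochs is $O((\kappa/I)\log(1/\epsilon))$.

*Messages.* Query points are sent as offsets from the point of the previous full pass. In a full pass, each node contributes the change in its rounded gradient since the previous full pass. Changes of $\zeta$ are announced in full passes, and halving $\zeta$ refines both lattices.

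In lattice units, all offsets and partial sums are therefore integer vectors of norm at most $\mathrm{poly}(n)\sqrt d$. The only exception is the first pass, where Assumption 3 gives an extra factor $\sqrt\kappa$.

Write each coordinate in two's complement with $O(\log(nd))$ bits, least significant bit first. Both broadcasting and addition can then be pipelined. A tree of depth $h$ needs $\tilde O(h+d/B)$ rounds and $\tilde O(d)$ bits per edge.

*Totals.* Level $j$ is used at most $I/2^j$ times per epoch, with $1/\tau=O(2^j\log n)$. By Lemma 1, the sampled trees of an epoch use $\tilde O(I(D+d/B))$ rounds and $\tilde O(dI\Gamma)$ bits in expectation. The two full passes fit within these bounds, because (2) gives $n\le I\Gamma$ and $\operatorname{diam}G\le6ID$. The extra $O(\log\kappa)$ bits per coordinate in the first pass fit within the claimed totals, because $\kappa\ge\sqrt n$.

Finally, fix the number of epochs at twenty times the bound on its expectation, sending dummy messages after termination. Abort if the total tree size would exceed twenty times the bound on its expectation. This schedule depends only on the shared string, so Assumption 4 holds. By Markov's inequality, the truncated protocol succeeds with probability at least $0.9$. ∎

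## References

[1] A. Hashemi, A. Acharya, R. Das, H. Vikalo, S. Sanghavi, I. Dhillon. On the benefits of multiple gossip steps in communication-constrained decentralized optimization. arXiv:2011.10643.

[2] A. Koloskova, S. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. ICML, 2019.

[3] X. Yi, S. Zhang, T. Yang, T. Chai, K. H. Johansson. Communication compression for distributed nonconvex optimization. arXiv:2201.03930.

[4] Y. Bai, Y. Liu, L. Luo. On the complexity of finite-sum smooth optimization under the Polyak–Łojasiewicz condition. arXiv:2402.02569.

[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[6] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. COLT, 2023.

[7] X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665.

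[8] A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. Preprint, 2025.

[9] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.

[10] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. Journal of Complexity, 1987.

[11] D. Alistarh, J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.

[12] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900.

[13] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM Journal on Computing, 1993.

[14] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. Journal of Computer and System Sciences, 1998.

[15] Y. Babichenko, S. Dobzinski, N. Nisan. The communication complexity of local search. STOC, 2019.

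[16] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[17] Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

[18] Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[19] L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[20] R. Eldan, J. R. Lee. Regularization under diffusion and anticoncentration of the information content. Duke Mathematical Journal, 2018.

[21] A. Chattopadhyay, J. Radhakrishnan, A. Rudra. Topology matters in communication. FOCS, 2014.

[22] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

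[23] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[24] N. Linial, M. Saks. Low diameter graph decompositions. Combinatorica, 1993.

[25] C. Borell. The Brunn–Minkowski inequality in Gauss space. Inventiones Mathematicae, 1975.
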